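# The Error Bound Γ/(4N) in Robust Chinese Remainder Theorem Is Optimal Near Full Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Chinese Remainder Theorem (CRT) of Xiao, Huang, Ye and Xiao recovers $N$ numbers from unordered erroneous residues modulo $\Gamma M_1,\dots,\Gamma M_L$, where the $M_l$ are pairwise coprime with product $M$. It tolerates errors below $\Gamma/(4N)$ for a bandwidth $B$ up to about $\Gamma M^{1/N}$ and a dynamic range $K$ up to about $\Gamma M/N$. Later work reached $\Gamma/4$, but on a range of only about $\Gamma M^{1/N}$. We prove that the factor $N$ cannot be removed near full range. For every choice of moduli, no decoder tolerates the error $\Gamma/(4N)$ once $K\ge\Gamma(M/(N+1)+1)$ and $B/\Gamma$ is at least a product of $N$ of the $M_l$ coprime to $N$. For worst-case moduli with $M>(2B/\Gamma+2)^N$, this barrier ends at $KB\approx(1-1/N)\Gamma^2M$. All moduli tolerate every error below $\Gamma/4$ if $M>(K/\Gamma+1)D^{O(N^2)}$, where $D=N(2B/\Gamma+1)$. Finally, for almost all large primes $M_l$, with $L>N$ and $B$ a sufficiently large fixed multiple of the moduli, we determine the error bound exactly, below any fixed ceiling. It is the smallest single-number bound for the moduli $\Gamma M_l/s_l$ over all factorizations $s_1\cdots s_L=N$. The results are information-theoretic, and residue multiplicities are assumed known.

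## I. Introduction

A sampler running below the Nyquist rate reports each frequency of a waveform only modulo its sampling rate. With several samplers, frequency estimation becomes a problem of Chinese remaindering in which the residues are both noisy and unlabeled. We write the moduli as $m_l=\Gamma M_l$, with pairwise coprime integers $2\le M_1<\dots<M_L$ and $M=\prod_lM_l$. Earlier work falls into three groups.

i) **Several numbers without errors.** Liao and Xia [2] recover $N$ integers whose range is the product of the $\lceil L/N\rceil$ smallest coprime moduli. When residue multiplicities are known, symmetric polynomials allow a much larger range, provided that the integers lie in a narrow band [1].

ii) **One number with errors.** Errors below $\Gamma/4$ can be tolerated on the full range [3], [4]. The exact trade-off between range and error bound was found for two moduli in [5], for any moduli in [1], and for unequal error bounds in [6].

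iii) **Several numbers with errors.** The bound $\Gamma/8$ for two integers was obtained in [7], and a narrow-band case was treated in [8]. Xiao, Huang, Ye and Xiao [1] then recovered nonnegative integers $X_1,\dots,X_N$ of bandwidth $B$, each within the residue error bound $\delta$, whenever $\delta<\Gamma/(4N)$ and

$$M>\max_{2\le v\le N}\left\{\Big\lfloor\frac{\sum_iX_i+\delta}{\Gamma}\Big\rfloor+2N,\ \ 2\binom Nv\Big(\frac{B+2\delta+\Gamma}{2\Gamma}\Big)^v\right\}.\tag{1}$$

They call $\Gamma/(4N)$ tight in connection with a gap that their algorithm needs among the residues modulo $\Gamma$. That does not rule out other decoders. Subsequent papers added outlier correction [9] and statistical methods [10]. Xiao, Zhang and Xiao [11, Theorem 4] give the error bound $\Gamma/4$, with reconstruction error below $3\Gamma/4$, on the range $\Gamma(\prod_{l\le\lceil L/N\rceil}M_l-1)$. We know of no earlier result, for general $N$, that decides whether the factor $N$ is needed under (1).

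Our contributions are the following.

- **The bound is optimal near full range.** Suppose that the range is at least $\Gamma(M/(N+1)+1)$ and that $B/\Gamma$ is at least a product of $N$ of the $M_l$ coprime to $N$. Then every decoder fails at $\delta=\Gamma/(4N)$ (Theorem 1). For large $M$, the two confused signals satisfy (1) and have no repeated residues.
- **We find how much range must be given up.** Under a form of (1), we locate the end of this barrier for worst-case moduli, including the leading constant (Theorem 2). For $h\le N$, all moduli reach the bound $h\Gamma/(4N)$ at the cost of a factor $D^{2h^2}$ in range, provided that $M>D^{6N+2h^2}$ (Theorem 3). Here $D=N(2B/\Gamma+1)$.
- **We extend the single-number formula of [1] to $N$ numbers.** Under explicit nondegeneracy and bandwidth conditions, $N$ numbers behave like one number observed through subdivided moduli (Theorem 4). For fixed $N$ and $L$, random large primes meet the nondegeneracy conditions. They also reach $\Gamma/4$ on a range $\Gamma M^{1-o(1)}$, for any fixed bandwidth exponent below $1/N$ (Corollary 3).

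Section II fixes the model, and Section III gives the constructions. Section IV treats arbitrary coprime moduli. Section V proves the exact formula, Section VI applies it to random primes, and Section VII concludes.

## II. Background

Let $N\ge2$. A *signal* is a list of real numbers $X_1\le\dots\le X_N$ with mean $\bar X\in[0,K]$ and $X_N-X_1\le B$. We measure the range by the mean because (1) restricts the sum. For each $l$, the decoder receives the multiset

$$\{\langle X_i+\Delta_{il}\rangle_{m_l}: i=1,\dots,N\},\qquad |\Delta_{il}|\le\delta,$$

where $\langle x\rangle_m$ is the residue of $x$ modulo $m$.

**Definition 1.** The error level $\delta$ is *tolerated* if some decoder always returns estimates with $\max_i|\widetilde X_i-X_i|\le\delta$. The *error bound* $\delta_N(K,B)$ is the infimum of the levels that are not tolerated.

**Table I. List of notations**

| Notation | Explanation |
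|---|---|
| $k,\ d$ | $K/\Gamma$ and $B/\Gamma$ |
| $D$ | $N(2d+1)$ |
| $\eta$ | $2\delta$ |
| $\Vert x\Vert_m$ | Distance from $x$ to the nearest multiple of $m$ |

Two signals $X,Y$ are *confusable* if for each $l$ there is a permutation $\pi_l$ with

$$\|Y_{\pi_l(i)}-X_i\|_{m_l}\le\eta\quad\text{for all }i.\tag{2}$$

They are *close* if $|X_i-Y_i|\le\eta$ for all $i$. Sorting minimizes the largest distance in a matching on the line, so any matching within $\eta$ proves closeness.

**Lemma 1.** The level $\delta$ is tolerated if and only if all confusable pairs are close.

*Proof.* Two signals can produce the same observation exactly when they are confusable: given (2), take the midpoints of the matched residues. On that observation, a decoder errs by at least $\frac12\max_i|X_i-Y_i|$ for one of the two signals. Conversely, suppose that all confusable pairs are close. The $i$-th entries of the signals consistent with an observation then lie in an interval of length $2\delta$. Output its midpoint. ∎

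For one number and positive real moduli $\mu_1,\dots,\mu_L$, the same argument gives the error bound

$$\delta_1(K;\mu_1,\dots,\mu_L)=\inf\{\delta>0:\ \exists\,\tau\in(2\delta,K]\text{ with }\|\tau\|_{\mu_l}\le2\delta\text{ for all }l\}.\tag{3}$$

Apart from endpoint conventions, (3) is the real-number form of the formula $\frac14\min_{\mu_1\le X\le K}\max_l\langle X\rangle_{\mu_l}$ in [1, Theorem 3].

## III. Periodic Signals and Lower Bounds

If the residues of a signal are equally spaced modulo $m_l$, that sampler sees a translation only modulo $m_l/N$. The following lemma applies this to several groups of samplers at once. It holds for any positive real moduli.

**Lemma 2.** Let $J_1,\dots,J_r$ be disjoint sets of indices, and let $t_1\cdots t_r$ divide $N$. Let $\Lambda_a>0$ be such that $\Lambda_a/m_l$ is an integer coprime to $t_a$ for every $l\in J_a$. Put $s_l=t_a$ for $l\in J_a$, and $s_l=1$ for all other $l$. Suppose that

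$$B\ge\sum_a(1-1/t_a)\Lambda_a,\qquad 2\delta<\tau\le K,\qquad\|\tau\|_{m_l/s_l}\le2\delta\ \text{ for all }l.$$

Then $\delta$ is not tolerated, and every decoder errs by at least $\tau/2$ on some input.

*Proof.* Let $X$ consist of the sums $\sum_ai_a\Lambda_a/t_a$ with $0\le i_a<t_a$, each repeated $N/\prod_at_a$ times. Translate it to have mean zero. For $l\in J_a$, the numbers $i_a\Lambda_a/t_a$ run through all multiples of $m_l/t_a$ modulo $m_l$. Hence, for every $l$, the residue multiset of $X$ is invariant under translation by $m_l/s_l$. Thus $X$ and $X+\tau$ are confusable. ∎

**Theorem 1.** Suppose that $\nu\ge1$ of the $M_l$ are coprime to $N$ and have product $P\le d$.

(a) If $k\ge M/(\nu+1)+1$, then $\delta=\Gamma/(4N)$ is not tolerated. Every decoder errs by at least $\Gamma(M/P-1)/2$ on some input.

(b) If $h$ is an integer with $1\le h<\min\{N,M_1\}$ and $k\ge M/(h+1)^\nu$, then $\delta=h\Gamma/(2N)$ is not tolerated.

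*Proof.* Let $J$ index the $\nu$ moduli. For $c\in\mathbb Z^J$, the CRT gives a unique $T(c)$ modulo $M$ with

$$NT(c)\equiv c_l\pmod{M_l}\quad(l\in J),\qquad T(c)\equiv0\pmod{M/P}.$$

The map $T$ is additive. For any integer $T$ in the class $T(c)$, the number $\Gamma(T-c_l/N)$ is a multiple of $m_l/N$ when $l\in J$. For $l\notin J$, the number $\Gamma T$ is a multiple of $m_l$. We apply Lemma 2 with the single set $J$, with $t_1=N$ and $\Lambda_1=\Gamma P$.

(a) Consider the $\nu+1$ vectors $(1,\dots,1,0,\dots,0)$, including the zero vector. Two of their images under $T$ are within $M/(\nu+1)$ on the circle of length $M$. Their difference, in a suitable order, is a nonzero $c\in\{0,\epsilon\}^J$ with $\epsilon=\pm1$, and $T(c)$ has a representative $0\le T\le M/(\nu+1)$. Since $\epsilon\not\equiv0\pmod{M_l}$, we have $T\ne0$, so $T\ge M/P$. The translation

$$\tau=\Gamma\Big(T-\frac{\epsilon}{2N}\Big)$$

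lies in $(2\delta,K]$. It is within $\Gamma/(2N)=2\delta$ of all the required multiples.

(b) Use the $(h+1)^\nu$ vectors in $\{0,\dots,h\}^J$ instead. We obtain a nonzero $c$ with $|c_l|\le h<M_l$, and hence a representative $1\le T\le M/(h+1)^\nu$. Take $\tau=\Gamma T$. ∎

**Remark 1.** The signal in this proof is a translate of $\{i\Gamma P/N:0\le i<N\}$. Since $\gcd(P,N)=1$, its residues are distinct modulo every $m_l$. If $4N\mid\Gamma$ and the signal is translated to start at $0$, both signals and all the errors can be taken to be integers.

**Example.** The example in [1] uses $N=3$, $\Gamma=50$, the moduli $350,450,550,650$, and $\delta=4$. For these moduli, $\delta=5$ defeats every decoder. Take

$$X=\{100,217,333\},\qquad Y=X+128692.$$

Modulo $350$, the residues of $Y$ are $\{109,225,342\}$, and both signals can be observed as $\{105,221,338\}$. Modulo each of the other three moduli, the residues of $Y$ are $\{92,209,325\}$, and both can be observed as $\{96,213,329\}$. Some estimate is therefore wrong by at least $64346$. Both signals satisfy (1), whose right side is at most $7740$ while $M=9009$.

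For suitable moduli, the failure occurs at a much smaller range.

**Corollary 1.** Let $t\ge2$ and $t^r\mid N$. Suppose that the $M_l$ split into $r+1$ nonempty groups with products $P_1,\dots,P_r,Q$, where $tQ\equiv\pm1\pmod{P_1\cdots P_r}$. Then $\Gamma/(4t)$ is not tolerated when

$$k\ge Q+1,\qquad d\ge(1-1/t)(P_1+\dots+P_r).$$

*Proof.* Apply Lemma 2 with $t_a=t$, $\Lambda_a=\Gamma P_a$ and $\tau=\Gamma(Q\mp1/(2t))$. ∎

For any pairwise coprime $P_a$ that are coprime to $t$, such a $Q$ exists and can be arbitrarily large.

## IV. Error Bounds for Arbitrary Moduli

### A. Integer Parts and Cuts

In the proofs of this section we rescale so that $\Gamma=1$, and we have $\eta<1/2$. Fix a confusable pair $X,Y$. Call $(i,j)$ *admissible* if

$$Y_j-X_i=n_{ij}+e_{ij},\qquad n_{ij}\in\mathbb Z,\quad|e_{ij}|\le\eta.$$

This representation is unique. Any two of the $n_{ij}$ differ by less than $2d+1$.

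By (2), each $\pi_l$ consists of admissible pairs, and $M_l$ divides every $n_{i\pi_l(i)}$. The sum $S_l=\sum_in_{i\pi_l(i)}$ satisfies

$$M_l\mid S_l,\qquad|S_l-N(\bar Y-\bar X)|\le N\eta,\qquad|S_l|<N(k+1).\tag{4}$$

We repeatedly use a consequence of coprimality. If each modulus in some group divides one of a list of nonzero integers, then the product of the group is at most the absolute value of the product of the list.

We work under the following version of (1), which differs from it mainly by a constant factor in the bandwidth:

$$M>N(k+1),\qquad M>(2d+2)^N.\tag{5}$$

By (4) and (5), if all the $S_l$ are equal, then they are zero.

A *cut* is a real $u$ with $\|u-X_i\|_1>\eta$ for all $i$, or with $\|u-Y_j\|_1>\eta$ for all $j$. The next lemma adapts the cutting idea of [1] and a pigeonhole argument of the kind used in [2].

**Lemma 3.** If (5) holds and a cut exists, then $X$ and $Y$ are close.

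*Proof.* Put $q_i=\lfloor X_i-u\rfloor$ and $q'_j=\lfloor Y_j-u\rfloor$. Then $n_{ij}=q'_j-q_i$ for every admissible pair. Thus all the $S_l$ are equal, and hence zero. The two lists of quotients have the same mean, so $|q'_j-q_i|<2d+2$ for all $i,j$.

The two lists agree as multisets modulo each $M_l$. If they differ as multisets of integers, cancel their common part and pick a remaining $q_i$. Each $M_l$ divides one of at most $N$ nonzero differences $q'_j-q_i$. This contradicts (5), so the multisets are equal.

Now fix one of their values $q$. Its differences from the other values have product at most $(d+1)^{N-1}<M$ in absolute value, so some $M_l$ divides none of them. The corresponding $\pi_l$ matches the $X_i$ of quotient $q$ to the $Y_j$ of quotient $q$, within $\eta$. Combining these matchings over all $q$ proves the lemma. ∎

**Corollary 2.** Under (5), $\delta_N(K,B)\ge\Gamma/(4N)$. If in addition $k\ge M/(N+1)+1$, and $N$ of the $M_l$ are coprime to $N$ with product at most $d$, then

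$$\delta_N(K,B)=\frac{\Gamma}{4N}.$$

*Proof.* If $2N\eta<1$, the arcs of radius $\eta$ about the $X_i$ cannot cover the circle $\mathbb R/\mathbb Z$, so a cut exists. This gives the inequality, which is the guarantee of [1] in our model. Equality follows from Theorem 1(a) with $\nu=N$. ∎

**Remark 2.** In the equality case, the confused signals satisfy (1) when $X$ is translated to start at $0$. The first term of (1) is then at most $NM/(N+1)+N(d+3)+1$, and the second is at most $2(2+d/2)^N$. Both are less than $M$, by (5) and $d\ge(N+1)!$.

### B. Where the Bound Stops Being Optimal

**Theorem 2.** If (5) holds and

$$M\ge(k+1)\Big(\frac{Nd}{N-1}+1\Big),\tag{6}$$

then $\delta_N(K,B)\ge\Gamma/(4(N-1))$. On the other hand, there are moduli satisfying (5), with $k$ and $d$ arbitrarily large, for which

$$M=(k-1)\frac{Nd}{N-1}\qquad\text{and}\qquad\delta_N(K,B)=\frac{\Gamma}{4N}.$$

*Proof.* For the second statement, use Corollary 1 with $r=1$, $t=N$, $P_1>N$ and $Q$ large, together with Corollary 2.

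For the first, let $2\eta<1/(N-1)$. By Lemma 3 we may assume that there is no cut.

**Case I: all the $S_l$ are equal.** They are then zero, so $|n_{ij}|<2d+1$ for all admissible pairs.

Since there is no cut, the $N$ cyclic gaps between the fractional parts of the $X_i$ are at most $2\eta$. Two consecutive gaps therefore sum to at least $1-2(N-2)\eta>2\eta$. So an arc of length $2\eta$ contains at most two of the $X_i$. The same holds for $Y$.

The bipartite graph of admissible pairs thus has maximum degree at most two, and each component has at most two perfect matchings. If every component has a perfect matching on which $n_{ij}=0$, the signals are close. Otherwise, in some component each perfect matching contains a nonzero $n_{ij}$. Every $M_l$ divides one of these at most two integers. Then $M<(2d+1)^2$, contrary to (5).

**Case II: the $S_l$ are not all equal.** Since $2N\eta<2$, by (4) they take two values $S$ and $S+1$. Let $\pi$ and $\pi'$ be the matchings of any two moduli with these respective sums, and put $\rho=(\pi')^{-1}\pi$. Then

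$$X_{\rho(i)}-X_i=n_{i\pi(i)}-n_{\rho(i)\pi(i)}+\gamma_i,\qquad\gamma_i=e_{i\pi(i)}-e_{\rho(i)\pi(i)}.\tag{7}$$

Summing over $i$ gives $\sum_i\gamma_i=1$. Each $\gamma_i$ is less than $1/(N-1)$, so each is positive.

By (7), the $\gamma_i$ have an integer sum on every cycle of $\rho$. Hence $\rho$ is a single cycle that goes once around $\mathbb R/\mathbb Z$ in positive steps. It follows the cyclic order of the fractional parts of $X$, so it does not depend on the two moduli chosen. Consequently all moduli with sum $S$ use the same $\pi$, and all moduli with sum $S+1$ use the same $\pi'$. Let $Q$ and $P$ be the respective products of these moduli.

If $n_{ij}$ is constant on neither matching, then $P$ and $Q$ each divide a nonzero difference of two entries. This gives $M<(2d+1)^2$, a contradiction. After exchanging $X$ and $Y$ if necessary, we may therefore assume that $n_{i\pi(i)}=T$ for all $i$. If $T=0$, the signals are close. Otherwise $Q\le|T|<k+1$.

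Since $P\mid S+1$, we can write $NT+1=aP$, where $\gcd(a,N)=1$. By (7),

$$X_{\rho(i)}-X_i\equiv\frac{aP}N+\gamma_i-\frac1N\pmod P.$$

For $1\le t<N$, a sum of $t$ of the $\gamma_i$ lies strictly between $(t-1)/(N-1)$ and $t/(N-1)$. It differs from $t/N$ by less than $1/N$. Also $\|taP/N\|_P\ge P/N$. Iterating the congruence $t$ times shows that any two entries of $X$ are more than $(P-1)/N$ apart. Hence $P<Nd/(N-1)+1$, and $M=PQ$ contradicts (6). ∎

### C. Error Bounds up to Γ/4

For larger errors a cut need not exist. The next lemma replaces it once the two means are known to be near each other.

**Lemma 4.** Let $\eta<1/2$. Suppose that $X$ and $Y$ are not close and that $|\bar X-\bar Y|\le\eta$. Then the product of those $M_l$ for which a matching (2) exists is at most $D^{6N}$.

*Proof.* Surround each of the $2N$ points by a closed interval of length $\eta$ centered at it. Let $U$ be the union, and call its components *blocks*. There are at most $2N$ blocks, their total length is less than $N$, and $U$ has diameter at most $2d+1$. For any real $u$, fewer than $3N$ integers $z$ therefore satisfy $u+z\in U$.

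We will find two points $u,u'\in U$ with the following property. Every integer $g>N$ modulo which the signals can be matched within $\eta$ divides a nonzero integer $z$ with $u+z\in U$ or $u'+z\in U$. The product in question is then at most $N!\,(2d+1)^{6N}\le D^{6N}$.

Modulo $g$, the intervals of two matched points intersect. Call a block *balanced* if it contains equally many points of $X$ and $Y$.

*Some block is unbalanced.* Let $I=[u,u']$ be a shortest unbalanced block. Suppose that $g$ divides none of the stated integers. Modulo $g$, every other block then avoids $u$ and $u'$, so it is disjoint from $I$ or lies in its interior. Blocks of the second kind are shorter than $I$, and hence balanced. The points that fall in $I$ modulo $g$ must be matched among themselves, but they include unequal numbers from $X$ and $Y$. This is a contradiction.

*All blocks are balanced.* The sorted matching fails in some block $I$. After exchanging the signals if necessary, there are $x\in X$ and $y\in Y$ of the same rank in $I$ with $y-x>\eta$. Put $u=u'=(x+y)/2$. For a block $I'$, define

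$$f(I',v)=\#\{i:X_i\in I',\ X_i+\eta/2<v\}-\#\{j:Y_j\in I',\ Y_j-\eta/2\le v\}.$$

Then $f(I,u)\ge1$, while $f(I',v)=0$ whenever $v\notin I'$.

Since $g>N$, some point of the circle $\mathbb R/g\mathbb Z$ is not covered by $U$. Open the circle there into an interval containing $I$, and move each block $I'$ into it by subtracting a multiple $z_{I'}$ of $g$. Matched points are now within $\eta$ on the line, so

$$\sum_{I'}f(I',u+z_{I'})\le0.$$

Hence $u+z_{I'}\in I'$ for some $I'\ne I$. This $z_{I'}$ is nonzero because $u\in I$. ∎

**Theorem 3.** Let $h$ be an integer with $1\le h\le N$. If

$$M>D^{2h^2}\max\{N(k+1),\,D^{6N}\},\tag{8}$$

then $\delta_N(K,B)\ge h\Gamma/(4N)$.

*Proof.* Let $2N\eta<h$. Condition (8) implies (5), so we may assume that there is no cut. The arcs of radius $\eta$ about the $X_i$ then cover $\mathbb R/\mathbb Z$. A minimal subcover has at least $1/(2\eta)$ arcs and covers no point more than twice. One of its arcs, say the arc about $X_{i_0}$, thus contains at most $4N\eta<2h$ of the $Y_j$. So $i_0$ belongs to fewer than $2h$ admissible pairs.

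By (4), the $S_l$ take at most $h$ values, and at most one of these is a multiple of $N$. If $N\nmid S_l$, then $M_l$ divides the nonzero integer

$$Nn_{i_0\pi_l(i_0)}-S_l,$$

whose absolute value is less than $D$. There are fewer than $2h^2$ such integers. These moduli therefore have product at most $D^{2h^2}$.

By (8), the remaining moduli have product $Q>\max\{N(k+1),D^{6N}\}$. They share one sum $S$. Since $Q\mid S$ and $|S|<N(k+1)$, we have $S=0$. Now (4) gives $|\bar X-\bar Y|\le\eta$, and Lemma 4 shows that the signals are close. ∎

**Remark 3.** Taking $h=N$ gives the bound $\Gamma/4$, with reconstruction error at most $\delta$. For fixed $N$ and $B/\Gamma=M^{o(1)}$, the range is $\Gamma M^{1-o(1)}$. The range in [11] is about $\Gamma M^{1/N}$, although [11] allows a wider band.

The exponent of the first factor in (8) must grow with $h$. In Corollary 1, take the $P_a$ to be large primes within a factor of two of each other, and take $Q$ much larger. Then $M\ge(k-1)(d/2r)^r$, and $\Gamma/(4t)$ is not tolerated. In particular, when $N$ is a power of two, reaching $\Gamma/4$ for all moduli requires an exponent of at least $\log_2N$.

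## V. Reduction to a Single Number

We now show that, for nondegenerate moduli, the error bound is governed by translations of the kind in Lemma 2. In this section $m_1\le\dots\le m_L$ are arbitrary positive reals unless stated otherwise. Fix a ceiling $\delta_0>0$, put $W=8N\delta_0$, and assume that $m_1>NW$.

**Definition 2.** The moduli are *$\nu$-regular* if every real $z$ with $|z|\le2B$ is within $W$ of a nonzero multiple of $m_l/N$ for at most $\nu$ indices $l$. They are *independent* if no nonzero $b\in\mathbb Z^L$ satisfies

$$\sum_l|b_l|m_l\le N^2(2B+W),\qquad\Big|\sum_lb_lm_l\Big|\le2NW.$$

Independent moduli are $1$-regular. Indeed, two indices that violate $1$-regularity give such a vector $b$ with two nonzero entries.

**Lemma 5.** Let the moduli be $\nu$-regular, with $L>N\nu$, and let $\delta\le\delta_0$. Suppose that $X,Y$ are confusable but not close, and that $\tau=\bar Y-\bar X\ge0$. Then $\tau\in(2\delta,K]$, and there are divisors $s_l$ of $N$ with $\|\tau\|_{m_l/s_l}\le2\delta$ for all $l$, such that:

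1. $\sum_l(s_l-1)\le(N-1)\nu$.
2. If $m_l=\Gamma M_l$ with integers $M_l$ coprime to $N$, then each $s_l$ is either $1$ or at least $\Gamma/(4\delta)$.
3. If the moduli are independent, then $s_1\cdots s_L$ divides $N$.

*Proof.* Write $Y_{\pi_l(i)}-X_i=a_{li}m_l+e_{li}$, with $a_{li}\in\mathbb Z$ and $|e_{li}|\le\eta$. Let $\alpha_l\in\frac1N\mathbb Z$ be the average of $a_{li}$ over $i$, and let $s_l$ be its reduced denominator. Averaging gives

$$|\tau-\alpha_lm_l|\le\eta.\tag{9}$$

In particular, $\|\tau\|_{m_l/s_l}\le\eta$.

*A labeled graph.* Put $Y'=Y-\tau$. The $2N$ points of $X$ and $Y'$ are within $2B$ of one another. Draw an edge of color $l$ from $X_i$ to $Y'_{\pi_l(i)}$, with label $\lambda=a_{li}-\alpha_l$. Its signed length differs from $\lambda m_l$ by at most $2\eta$.

Divide the points into *clusters* by linking any two at distance at most $2\eta$, and choose a representative in each cluster. A cluster of $p$ points has diameter at most $2\eta(p-1)$. Since $m_1/N>W\ge4N\eta$, an edge stays within a cluster exactly when its label is zero.

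Regard the edges as joining clusters. Along a simple path or simple cycle, the edge errors and the cluster diameters add up to at most $2\eta\cdot2N\le W$. Thus:

> $(*)$ The signed sum of $\lambda m_l$ along a simple path is within $W$ of the difference between the representatives of its ends. Along a simple cycle, it is within $W$ of zero.

By regularity, two distinct clusters are joined in at most $\nu$ colors.

*All clusters are balanced.* Suppose that a cluster has more points of $X$ than of $Y'$. In every color, it sends an edge to another cluster containing a point of $Y'$. There are at most $N$ such clusters, so $L\le N\nu$, a contradiction. As the totals agree, every cluster has equally many points of $X$ and $Y'$, and there are at most $N$ clusters.

Since $L>(N-1)\nu$, each cluster has a color in which all its edges have label zero. If $\tau\le\eta$, then (9) forces every $\alpha_l$ to be zero. Using that color in each cluster then matches $X$ to $Y$ within $\eta$. This was excluded, so $\tau>\eta$.

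*Proof of 1.* Fix a cluster $C_0$. In color $l$, every cluster has equal and positive in-degree and out-degree. So $C_0$ lies on a simple directed cycle $C_0,\dots,C_{t-1}$, possibly a loop. By $(*)$ and $W<m_l/N$, its labels sum to zero. Each label is congruent to $-\alpha_l$ modulo $1$, so $s_l\mid t$.

For $1\le v<s_l$, the sum of the first $v$ labels is a nonzero multiple of $1/N$. By $(*)$, the difference between the representatives of $C_v$ and $C_0$ is within $W$ of a nonzero multiple of $m_l/N$. Color $l$ thus accounts for $s_l-1$ other clusters. By regularity, each of the at most $N-1$ other clusters is counted at most $\nu$ times.

*Proof of 2.* Some color $l'$ has an edge with label zero, so $\alpha_{l'}m_{l'}\in\Gamma\mathbb Z$. By (9), every $\alpha_lm_l$ is within $4\delta$ of $\Gamma\mathbb Z$. The fraction $\alpha_lM_l$ has reduced denominator $s_l$. Hence $s_l>1$ implies $\Gamma/s_l\le4\delta$.

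*Proof of 3.* Replace the label $\lambda$ of an edge of color $l$ by $\lambda\mathbf u_l$, where $\mathbf u_l$ is the $l$-th unit vector. Consider any simple cycle, ignoring directions. It has at most $N$ edges. Let $b$ be $N$ times the signed sum of its vector labels. Then

$$b\in\mathbb Z^L,\qquad\sum_l|b_l|m_l\le N^2(2B+2\eta),\qquad\Big|\sum_lb_lm_l\Big|\le NW,$$

so $b=0$ by independence. There is therefore a map $\varphi$ from clusters to $\mathbb Q^L$ whose difference along each edge is the vector label of that edge.

Since the clusters are balanced, $X$ and $Y'$ give the same multiset of $N$ values of $\varphi$. Modulo $\mathbb Z^L$, this multiset is invariant under translation by each $\alpha_l\mathbf u_l$. These translations generate a group of order $s_1\cdots s_L$ that acts freely. The multiset is a union of its orbits, so this order divides $N$. ∎

For a family $\mathcal S$ of vectors of positive integers, put

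$$\delta^*(\mathcal S)=\min_{s\in\mathcal S}\ \delta_1\Big(K;\frac{m_1}{s_1},\dots,\frac{m_L}{s_L}\Big).$$

**Theorem 4.** The following hold for every $K$, with both sides of each relation truncated at $\delta_0$.

(a) Suppose that the moduli are $\nu$-regular and $L>N\nu$. Then $\delta_N(K,B)\ge\delta^*(\mathcal S)$, where $\mathcal S$ consists of the vectors with $s_l\mid N$ and $\sum_l(s_l-1)\le(N-1)\nu$.

(b) Suppose further that $m_l=\Gamma M_l$, where the $M_l$ are coprime to each other and to $N$, and that any $\nu$ of them have product at most $B/\Gamma$. Suppose also that $N$ is prime, or that $\delta_0<p\Gamma/(4N)$ with $p$ the least prime factor of $N$. Then $\delta_N(K,B)=\delta^*(\mathcal S)$, where $\mathcal S$ consists of the vectors with at most $\nu$ entries equal to $N$ and all others equal to $1$.

(c) Suppose that the moduli are independent, $L>N$, and $B\ge\frac12m_L\log_2N$. Then

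$$\delta_N(K,B)=\min_{s_1\cdots s_L=N}\ \delta_1\Big(K;\frac{m_1}{s_1},\dots,\frac{m_L}{s_L}\Big).\tag{10}$$

*Proof.* Part (a) follows from Lemmas 1 and 5 and from (3).

In (b), either hypothesis forces $s_l\in\{1,N\}$, by item 2 of Lemma 5 in the second case. Item 1 then allows at most $\nu$ entries equal to $N$. For the reverse inequality, let $J$ be the set of these entries. Apply Lemma 2 with $t_1=N$ and $\Lambda_1=\Gamma\prod_{l\in J}M_l$.

In (c), Lemma 5 with $\nu=1$ gives $\prod_ls_l\mid N$. Replacing an $s_l$ by a multiple cannot increase (3), so it suffices to minimize over products equal to $N$. For the reverse inequality, apply Lemma 2 to the singletons $\{l\}$, with orders $s_l$ and $\Lambda=m_l$. The required bandwidth is

$$\sum_l(1-1/s_l)m_l\le\tfrac12m_L\sum_l\log_2s_l\le B.\qquad∎$$

## VI. Random Modulus Selection

As in [1, Section V], choose the $M_l$ at random among the primes in $[2^{\beta-1},2^\beta]$, here independently and uniformly. Fix $N,L,\Gamma$ and $\delta_0$, and let $\beta\to\infty$.

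**Corollary 3.** The following hold with probability tending to one.

1. If $L>N$ and $B=A\Gamma2^\beta$ for a fixed $A\ge\frac12\log_2N$, then (10) holds for all $K$, truncated at $\delta_0$.
2. If $B=\Gamma2^{\theta\beta}$ for a fixed $\theta\ge0$, and $L>N\nu$ with $\nu=\lfloor\theta\rfloor$, then Theorem 4(a) applies. So does Theorem 4(b), under its condition on $N$ or $\delta_0$.
3. In the setting of item 2, $\delta_N(K,B)\ge\delta_0$ for $K=\Gamma2^{\beta L}/\beta^{L+1}$.

*Proof.* The interval contains $\Omega(2^\beta/\beta)$ primes. With probability tending to one, the $M_l$ are distinct and coprime to $N$, and $m_1>NW$.

In item 1, only $O(1)$ vectors $b$ can violate independence. For each, condition on all the primes except one with $b_l\ne0$. Only $O(1)$ values of that prime give a violation. So the failure probability is $O(\beta2^{-\beta})$.

For the other items we use the counting of prime factors from [1]. A nonzero integer of size $2^{O(\beta)}$ has $O(1)$ prime factors in the interval. Put $H=NW/\Gamma+1$. For a fixed integer $w$ of size $2^{O(\beta)}$, the probability that $M_l$ divides a nonzero integer within $H$ of $w$ is therefore $O(\beta2^{-\beta})$.

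If $z$ violates $\nu$-regularity, this event occurs for $\nu+1$ indices at the integer $w$ nearest to $Nz/\Gamma$. A union bound gives the probability

$$O\big(2^{\theta\beta}(\beta2^{-\beta})^{\nu+1}\big)\to0.$$

Any $\nu$ of the primes have product at most $B/\Gamma$. This proves item 2.

For item 3, by Theorem 4(a) it suffices to show that $\delta_1(K;m_1/N,\dots,m_L/N)\ge\delta_0$. Otherwise (3) gives a $\tau\le K$ within $2\delta_0$ of a nonzero multiple of every $m_l/N$. The same event then occurs for all $L$ indices at the integer nearest to $N\tau/\Gamma$. This has probability $O(K(\beta2^{-\beta})^L)=O(1/\beta)$. ∎

**Remark 4.** Let $N\le\theta<L/N$ and $\delta_0=\Gamma/4$. By Corollary 2, the error bound is exactly $\Gamma/(4N)$ at $K=\Gamma(M/(N+1)+1)$. By Corollary 3, it is at least $\Gamma/4$ after the range is reduced by a factor $O((\log M)^{L+1})$. For worst-case moduli, Theorem 2 shows that a factor of order $B/\Gamma$ is needed for any improvement at all.

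## VII. Conclusion

The error bound $\Gamma/(4N)$ of [1] cannot be raised under its range condition. The obstruction is a signal whose residues are equally spaced at some of the samplers. It can be avoided by reducing the range, and Theorems 2–4 quantify the reduction under the conditions stated there.

Three questions remain open. The exponent in (8) needed for $\Gamma/4$ is only known to lie between $\log_2N$, for powers of two, and $2N^2$. For composite $N$, bands much wider than the moduli, and errors of at least $p\Gamma/(4N)$, Theorem 4 gives only a lower bound. Finally, our decoder is the one in Lemma 1, and we do not know whether the larger error bounds can be reached in polynomial time on the same ranges.
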